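# The Label Complexity of Active Learning on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream-based active learner predicts every label but observes only those it requests. We determine how many labels it needs when an adaptive adversary chooses both the inputs and the labels. For every function class and all the usual bounded losses, the answer is a single quantity, the *persistence dimension*, up to a factor $O(\log T)$ and a constant rescaling of the regret. We then bound this dimension when the goal is to come within a factor $1+\varepsilon$ of the best loss. For classification, its leading term as $\varepsilon$ decreases is $\Theta(d/\varepsilon^2)$ for every class of Littlestone dimension $d$. For $P$ kernels of effective dimension $\gamma$, the worst-case label complexity is $\tilde\Theta(P\gamma/\varepsilon)$ under the squared loss and $\tilde\Theta((\gamma+\log P)/\varepsilon^2+P\gamma)$ under the absolute loss. The results are information-theoretic and do not address running time.

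## I. Introduction

Online multiple kernel learning predicts a stream of $T$ labels almost as well as the best function from any of $P$ kernel spaces [2]. Since labels are costly, Hong and Chae [1] asked whether this accuracy survives when only selected labels are requested. Their rule skips a label when the kernel predictors agree, but at most $M$ times in a row, so it still requests a constant fraction of the labels.

That rule also fails on some streams. With one kernel, its requests follow a fixed schedule. Take $M=2$, a constant input, label $0$ on the requested rounds and label $1$ on the others. The regret under the absolute loss is then linear. The underlying question therefore remains: how many labels are necessary and sufficient to compete with a given class on an arbitrary stream?

Earlier work answers parts of this question. Sampling at random is optimal for worst-case sets of experts [3], but it ignores the structure of the class. The selective samplers of [4], [5] keep worst-case prediction guarantees, but they save labels only on favorable streams. For example, [5] obtains about $\sqrt T$ requests under a stochastic gap condition. The label bounds of [6], [7] allow adversarial inputs but assume a well-specified model for the labels. Active regression [9], [10] allows arbitrary labels, but it evaluates a fitted vector and not sequential predictions. For i.i.d. data, Hanneke [8] recently found the optimal leading term for agnostic classification. To our knowledge, no characterization was known for general classes under adversarial labels.

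**Our contributions:**

- We characterize the label complexity of every class (Theorem 1). The characterization is the longest expected time for which a hidden member of the class can keep beating a predictor that has seen all past labels.
- For classification, we prove an adversarial counterpart of the result of [8]. The leading term contains no disagreement coefficient or eluder dimension (Theorem 2).
- We answer the multiple kernel question (Theorem 3). Under the squared loss, the dimension of the whole dictionary multiplies $1/\varepsilon$. Under the absolute loss it is only an additive cost.
- For nonlinear regression, we give an eluder-type label bound without a well-specified model (Theorem 4).

Section II collects the complexity measures we use. Section III defines the dimension and the learner, and Section IV states and proves the results. Section V gives matching examples, and Section VI concludes.

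*Notations:* We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors. Given $\rho$, we put $J=\lceil\log_2(16/\rho)\rceil$.

## II. Preliminaries

Let $\mathcal F$ be a class of functions from inputs $\mathcal X$ to predictions $\mathcal A$, and let $\mathcal L(a,y)$ be the loss of prediction $a$ on label $y\in\mathcal Y$.

*Binary classes.* A finite full binary tree with inputs at its internal nodes is *shattered* if every root-to-leaf labeling agrees with some $f\in\mathcal F$. The Littlestone dimension $d$ is the largest depth of a shattered complete tree. We use two known facts.

- **(F1)** [13] For every $n$, some fully supervised learner has expected regret $O(\sqrt{dn})$ on all sequences of length at most $n$.
- **(F2)** [14] For $n\ge d$, there are at most $(en/d)^d$ rules, each mapping $x_1,\dots,x_t$ to a label, with the following property. For every $f\in\mathcal F$ and every sequence of length at most $n$, one rule outputs $f(x_t)$ for all $t$.

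For $\rho\le1/2$, let $V(\rho)$ be the supremum of the expected length of a root-to-leaf walk on a shattered tree, where each child is chosen with probability at least $\rho$. The case $\rho=1/2$ is twice the randomized Littlestone dimension of [15].

*Kernels.* For a kernel $\kappa$ with Gram matrix $K$ on $x_1,\dots,x_n$, define
$$\gamma_\kappa(s)=\sup_{n,\,x_1,\dots,x_n}\log\det\big(I+K/(sn)\big).$$
This is a normalized information gain [17]. It satisfies $\gamma_\kappa(s/c)\le c\,\gamma_\kappa(s)$ for $c\ge1$. For a Gaussian kernel on a bounded set of fixed dimension, it is polylogarithmic in $1/s$. For a dictionary $\kappa_1,\dots,\kappa_P$, put
$$\gamma=\max_i\gamma_{\kappa_i},\qquad \Gamma=\gamma_{\kappa_1+\dots+\kappa_P}\le P\gamma .$$

*Nonlinear classes.* We use the following form [19] of the eluder dimension [18]:
$$\mathcal E(s)=\sup_{n,\,x_1,\dots,x_n}\ \sum_{t=1}^n\ \sup_{f,g\in\mathcal F}\frac{(f(x_t)-g(x_t))^2}{sn+\sum_{j\le t}(f(x_j)-g(x_j))^2}.$$

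## III. Methods

At each time $t\le T$, the environment either ends the stream or chooses $(x_t,y_t)$. It knows the learner's earlier predictions and requests. The learner sees $x_t$, predicts $\hat y_t\in\mathcal A$, and chooses $a_t\in\{0,1\}$. It sees $y_t$ only if $a_t=1$, and it suffers the loss in either case.

A randomized learner has *budget* $Q$ if $\sum_ta_t\le Q$ always. It is *$(\varepsilon,R)$-competitive* if, for every deterministic environment and every $f\in\mathcal F$,
$$\mathbb E\sum_t\big[(1-\varepsilon)\mathcal L(\hat y_t,y_t)-\mathcal L(f(x_t),y_t)\big]\le R. \tag{1}$$
We call the sum the *excess*. By averaging, (1) extends to a random pair of environment and $f$, drawn independently of the learner. On a stream fixed in advance, $f$ may be the best function in hindsight.

The case $\varepsilon=0$ is ordinary regret. More generally, $\varepsilon=R/(L+2R)$ gives regret at most $2R$ against every $f$ whose expected loss is at most $L$.

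Let $Q(T,\varepsilon,R)$ be the least positive integer budget of an $(\varepsilon,R)$-competitive learner. Let $R_0$ be the infimum of the values of $R$ achievable when all labels are requested.

### A. The Persistence Dimension

Consider a finite probability space with a filtration $(\mathcal G_t)_{t\ge0}$, a bounded stopping time $\tau$, and a random $f\in\mathcal F$. The function $f$ need not be measurable with respect to any $\mathcal G_t$. Let $x_t$ be $\mathcal G_{t-1}$-measurable and $y_t$ be $\mathcal G_t$-measurable. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal G_{t-1}$, and let
$$b_t=\inf_{a\in\mathcal A}\mathbb E_t\,\mathcal L(a,y_t)$$
be the Bayes loss.

**Definition 1.** The process is *$(\varepsilon,\rho)$-hard* if
$$(1-\varepsilon)b_t-\mathbb E_t\,\mathcal L(f(x_t),y_t)\ge\rho\qquad\text{whenever }t\le\tau. \tag{2}$$
The *persistence dimension* $N(\varepsilon,\rho)$ is the supremum of $\mathbb E\tau$ over all such processes.

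This definition involves no horizon and no label requests, since every past label is known.

### B. The Proposed Learner

We first give a rule for a known prior. The minimax theorem then removes the prior, as in [11], [12].

**Algorithm 1** (selection under a prior)

*Input:* $\varepsilon$, $\rho$, a budget, and a finitely supported prior on pairs (environment, $f$).

*Iteration:* Let $O_t$ denote everything observed so far, including $x_t$.

1. Compute $b_t=\inf_a\mathbb E[\mathcal L(a,y_t)\mid O_t]$ and $\Delta_t=(1-\varepsilon)b_t-\mathbb E[\mathcal L(f(x_t),y_t)\mid O_t]$.
2. Predict a value whose conditional expected loss is at most $b_t+1/T$.
3. **Selection criterion:** request $y_t$ if $\Delta_t\ge\rho$ and the budget is not exhausted.

Bayesian selection goes back at least to query by committee [22]. The criterion here does not measure disagreement. It asks whether the comparator is expected to beat the learner by more than the allowed amount.

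## IV. Regret Analysis

We make two assumptions.

- **(a1)** $0\le\mathcal L\le\ell_u$.
- **(a2)** For every $\delta>0$ there is a finite $\mathcal A_\delta\subseteq\mathcal A$ such that each $a\in\mathcal A$ has an $a'\in\mathcal A_\delta$ with $\sup_y|\mathcal L(a,y)-\mathcal L(a',y)|\le\delta$.

They hold for the 0-1 loss on finitely many labels and for bounded Lipschitz losses on a bounded interval. Convexity is not required.

**Theorem 1.** Let $T\ge2$, $0\le\varepsilon<1$, $0<\rho\le\ell_u$ and $N=N(\varepsilon,\rho)$.

(i) If $R\ge\rho T+\min\{R_0,\ell_uN\}+2\ell_u+1$, then $Q(T,\varepsilon,R)\le(2N+1)\lceil\log_2T\rceil$.

(ii) If $R\le\rho T/8$, then $Q(T,\varepsilon,R)\ge\frac14\min\{N,T\}$.

(iii) Let $0<\varepsilon<1/2$ and $R\le\rho T/8$. Even if (1) is required only on streams fixed in advance, the budget $Q$ must satisfy
$$\lceil 8Q/\varepsilon\rceil\ge\min\big\{T,\ N(2\varepsilon,\rho)/\log_2(2\ell_u/\rho)\big\}.$$

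No learner achieves $R<R_0$. For every $R\ge2(R_0+2\ell_u+1)$, Theorem 1 gives
$$\tfrac14\min\Big\{T,\ N\Big(\varepsilon,\frac{8R}{T}\Big)\Big\}\ \le\ Q(T,\varepsilon,R)\ \le\ \Big(2N\Big(\varepsilon,\frac{R}{2T}\Big)+1\Big)\lceil\log_2T\rceil .$$

In the remaining theorems, $0<\rho\le\varepsilon\le1/8$.

**Theorem 2.** For the 0-1 loss and every binary class with $1\le d<\infty$,
$$\Omega\Big(\frac d{\varepsilon^2}+V(\rho)\Big)\le N(\varepsilon,\rho)\le O\Big(\frac d{\varepsilon^2}+\min\Big\{\frac{J^2V(\rho)}{\varepsilon},\frac{Jd}{\rho}\Big\}\Big).$$

For fixed $\varepsilon$, the noise-free quantity $V$ therefore determines the label complexity of every class up to logarithms. Once $\varepsilon\le d/(J^2V(\rho))$, we have $N=\Theta(d/\varepsilon^2)$. Between these regimes, the factor $1/\varepsilon$ on $V$ cannot be removed (Example 1).

**Theorem 3.** Let $\mathcal A=\mathcal Y=[-1,1]$. Let $\mathcal F$ be the union of the unit balls of $P$ kernel spaces with $\kappa_i(x,x)\le1$.

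(i) For the squared loss, $N(\varepsilon,\rho)=O\big(J(1+\Gamma(\rho))/\varepsilon\big)$.

(ii) For the absolute loss,
$$N(\varepsilon,\rho)=O\Big(J^3\,\frac{\gamma(\rho^2)+\log 2P}{\varepsilon^2}+J^6\big(1+\Gamma(\rho^2)\big)\Big).$$

Both bounds are attained up to logarithms (Example 2).

**Remark 1.** Take a Gaussian dictionary, as in [1], on a bounded domain of fixed dimension, and let $\rho=1/T$. Under the squared loss, both the budget and the additive term $R$ are $P\,\mathrm{polylog}(T)/\varepsilon$. Under the absolute loss, both are $(P+\varepsilon^{-2}\log 2P)\,\mathrm{polylog}(T)$. These bounds hold on every stream.

**Theorem 4.** For the squared loss on $[-1,1]$ and every finite class $\mathcal F$,
$$N(\varepsilon,\rho)=O\big(J(1+\mathcal E(\rho))\log(|\mathcal F|/\rho)/\varepsilon\big).$$

### A. Proof of Theorem 1

We will often sort the rounds of a hard process into finitely many *types*, according to the conditional law of $(f(x_t),y_t)$ given $\mathcal G_{t-1}$. Let $N_k$ be the supremum of $\mathbb E\tau$ over hard processes whose rounds all have type $k$. An *$n$-run* is a hard process with $\tau\le n$ and $\mathbb E\tau>n/2$.

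**Lemma 1.**

(a) $N\le\sum_kN_k$.

(b) If $N_k>n$ for a positive integer $n$, there is an $n$-run of type $k$.

(c) If $N<\infty$ and $m=\lfloor2N\rfloor+1$, every hard process satisfies $\mathbb P(\tau\ge jm)\le2^{-j}$ for all integers $j\ge0$.

*Proof:* See Appendix A.

*Part (i).* Assume $N<\infty$. Fix a prior and run Algorithm 1 with predictions in $\mathcal A_{1/T}$, at first with unlimited budget. Its expected excess is at most
$$1+\mathbb E\sum_t\Delta_t\le1+\rho T+\mathbb E\sum_ta_t\Delta_t .$$

Let $t_1<t_2<\cdots$ be the request times. Let $\mathcal G_{j-1}$ be generated by $O_{t_j}$, or by the final observations if there is no $j$th request. By the selection criterion, the pairs $(x_{t_j},y_{t_j})$ form a hard process. In particular, $\mathbb E\sum_ta_t\Delta_t\le\ell_uN$.

Next, simulate any fully supervised learner on the requested subsequence, using independent randomness. Its prediction at a request time $t$ depends only on $O_t$ and that randomness, so its conditional loss is at least $b_t$. Hence $\mathbb E\sum_ta_t\Delta_t\le R_0$ as well.

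Now impose the budget $m\lceil\log_2T\rceil$. By Lemma 1(c), this changes the interaction with probability at most $1/T$. The excess lies in $[-\ell_uT,\ell_uT]$, so its expectation changes by at most $2\ell_u$. Thus every finitely supported prior admits a deterministic strategy within the budget whose expected excess is at most $R$.

It remains to remove the prior. A deterministic strategy assigns an element of $\mathcal A_{1/T}\times\{0,1\}$ to each history, with no request once the budget is spent. These strategies form a product of finite sets, which is compact. A fixed environment can reach only finitely many histories, so the excess against a fixed pair (environment, $f$) is continuous in the strategy.

For any finite set of pairs, von Neumann's minimax theorem gives a mixture of strategies that satisfies (1) on all of them. Each pair imposes a closed condition on the weak-\* compact set of Radon probability measures on strategies. By the finite intersection property, one mixture satisfies (1) for all pairs.

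*Part (ii).* Suppose a learner has budget $Q<\frac14\min\{N,T\}$. Lemma 1(b), with a single type, gives a $4Q$-run. Draw an outcome of this run, including $f$. For $j=1,\dots,\tau$, the environment repeats $(x_j,y_j)$ until the learner requests its label or the pair has been shown $r=\lfloor T/(4Q)\rfloor$ times.

Fix the learner's random seed. The length of block $j$ and all predictions in it are determined by $x_1,\dots,x_j$ and $y_1,\dots,y_{j-1}$, so they are $\mathcal G_{j-1}$-measurable. By (2), each round of the block has conditional excess at least $\rho$. At least $\tau-Q$ blocks have length $r$. The expected excess is therefore at least
$$\rho r(\mathbb E\tau-Q)>\rho rQ\ge\rho T/8 ,$$
which contradicts (1).

*Part (iii).* Put $n=\lceil8Q/\varepsilon\rceil$ and suppose the bound fails. Sort rounds by the dyadic range of $b_t\in[\rho,\ell_u]$. Lemma 1 gives a $(2\varepsilon,\rho)$-hard $n$-run with all $b_t\in(\beta,2\beta]$ for some $\beta$. Show each pair exactly $r=\lfloor T/n\rfloor$ times.

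Given the seed, the event that block $j$ contains a request is $\mathcal G_{j-1}$-measurable. A block without a request has conditional excess at least $r(\rho+\varepsilon\beta)$. Any other block has conditional excess at least $-2r\beta$. Since $Q\le\varepsilon n/8$, the expected total exceeds
$$r\big[(\rho+\varepsilon\beta)n/4-2\beta Q\big]\ge r\rho n/4\ge\rho T/8 .\qquad\blacksquare$$

### B. Proofs of Theorems 2, 3 and 4

By Lemma 1, if every $n$-run of type $k$ has $n\le n_k$, then $N\le\sum_k(n_k+1)$. It therefore suffices to bound $n$ for an $n$-run of a single type. All sums below are over $t\le\tau$. We need three lemmas, which are proved in Appendix B.

The first is a standard change of measure.

**Lemma 2.** Let $p$ be a fixed distribution over descriptions $\sigma$. Let $\xi_t(\sigma)$ be $\mathcal G_t$-measurable with $\mathbb E_te^{\xi_t(\sigma)}\le1$. For any distribution $q$ that may depend on the whole outcome,
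$$\mathbb E\int\sum_t\xi_t(\sigma)\,dq(\sigma)\le\mathbb E\,\mathrm{KL}(q\|p).$$
If $m_t\in\{0,1\}$ is $\mathcal G_t$-measurable, $\pi_t=\mathbb E_tm_t$, and $u_t(\sigma)\in[0,1]$ is $\mathcal G_{t-1}$-measurable, then $\xi_t=u_t(m_t-2\pi_t)$ satisfies the hypothesis.

The second trades mistakes for abstentions, in the spirit of [16].

**Lemma 3.** There is a deterministic fully supervised predictor that, on every sequence labeled by some $f\in\mathcal F$, abstains at most $2V(\rho)$ times and errs at most $2\rho V(\rho)$ times. Moreover, $V(\rho)\le6V(2\rho)$.

The third is the usual ridge regression identity [20].

**Lemma 4.** Let $A_t=\lambda I+\sum_{j\le t}\phi_j\phi_j^{\mathsf T}$ and $h_t=\phi_t^{\mathsf T}A_t^{-1}\phi_t$. Then $h_t<1$ and $\sum_th_t\le\log\det(A_\tau/\lambda)$. For any $w$, $f$ and $y$, the update $w'=w+(y-w^{\mathsf T}\phi_t)A_t^{-1}\phi_t$ satisfies
$$\|w'-f\|_{A_t}^2=\|w-f\|_{A_{t-1}}^2+(y-f^{\mathsf T}\phi_t)^2-(1-h_t)(y-w^{\mathsf T}\phi_t)^2 .$$

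**Theorem 2, lower bound.** A walk on a shattered tree with branch probabilities at least $2\rho$ is a hard process. Hence $N\ge V(2\rho)\ge V(\rho)/6$.

For the other term, choose a uniformly random path in a shattered complete tree of depth $d$, and let $f$ realize it. Put $\beta=3\varepsilon$. At each node, repeat its input with independent labels that equal the hidden branch bit with probability $1/2+\beta$. Continue while the posterior probability that the bit is $1$ lies in $[1/4,3/4]$, up to a large cutoff. Then reveal the bit and move to the child.

In each round, $b_t\ge(1-\beta)/2$ and $f$ has conditional loss $1/2-\beta$. The left side of (2) is therefore at least $(\beta-\varepsilon)/2\ge\rho$. The posterior is a martingale with increments at most $2\beta$. For a large cutoff, its final variance is at least $1/32$. So each node lasts at least $1/(128\beta^2)$ rounds in expectation, and $N=\Omega(d/\varepsilon^2)$.

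**Theorem 2, upper bound.** Let $c_t$ be the conditionally most likely label. Put
$$m_t=\mathbf 1\{y_t\ne c_t\},\qquad z_t=\mathbf 1\{f(x_t)\ne c_t\},\qquad \pi_t=\mathbb E_tm_t=b_t .$$
Condition (2) becomes
$$\mathbb E_t[z_t(2m_t-1)]\ge\varepsilon\pi_t+\rho. \tag{3}$$
We treat noisy and quiet rounds separately, which parallels the isolation of noisy regions in [8].

*Rounds with $\pi_t>1/8$.* On an $n$-run of this type, every learner has expected regret at least $\varepsilon n/16$. By (F1), $n=O(d/\varepsilon^2)$.

*Rounds with $\pi_t\le1/8$, first bound.* Assume $n\ge d$. Apply Lemma 2 with $p$ uniform on the rules of (F2), with $u_t$ indicating that the rule differs from $c_t$, and with $q$ concentrated on the rule for $f$. By (3),
$$\rho n/4\le\mathbb E\sum_tz_t(m_t-2\pi_t)\le d\log(en/d).$$
Hence $n=O(Jd/\rho)$.

*Rounds with $\pi_t\le1/8$, second bound.* Split these rounds into at most $J$ types with $\pi_t\in(\pi/2,\pi]$, where $\pi\le1/8$. Write $V=V(\rho)$, $K=4J$ and $Z=\mathbb E\sum_tz_t$. Let $S$ contain each element of $[n]$ with probability $1/K$, independently of everything else.

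For $\sigma\subseteq[n]$, train the predictor of Lemma 3 on the rounds $j\in S$ with $j<t$, using the labels $c_j\oplus\mathbf 1\{j\in\sigma\}$. Put $u_t(\sigma)=0$ if it predicts $c_t$ at $x_t$, and $u_t(\sigma)=1$ otherwise.

The description $\sigma^\ast=\{j\in S:j\le\tau,\ z_j=1\}$ supplies the labels of $f$. For this description, let $o_t$ indicate an abstention at $x_t$, and let $e_t$ indicate a prediction different from $f(x_t)$. Both are independent of the event $t\in S$, so Lemma 3 gives
$$\mathbb E\sum_to_t\le2KV,\qquad\mathbb E\sum_te_t\le2\rho KV .$$
Also $z_t\le u_t(\sigma^\ast)+e_t$ and $u_t(\sigma^\ast)\le z_t+o_t+e_t$.

Let $p$ include each element of $[n]$ independently with probability $\rho/16$. Since $\mathbb E|\sigma^\ast|=Z/K$,
$$\mathbb E[-\log p(\sigma^\ast)]\le Z/4+\rho n/8 .$$
Apply Lemma 2 for each fixed $S$ and average. This gives
$$\mathbb E\sum_tz_tm_t\le2\pi(Z+2KV+2\rho KV)+\frac Z4+\frac{\rho n}8+2\rho KV\le\frac Z2+4(\pi+\rho)KV+\frac{\rho n}8 .$$
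By (3), the left side is at least $Z/2+(\varepsilon\pi/2+\rho)n/4$. Hence $(\varepsilon\pi+\rho)n\le32(\pi+\rho)KV$, and so $n\le128JV/\varepsilon$. Summing over the types completes the proof. $\blacksquare$

**Theorem 3(i).** Only finitely many inputs occur in a run, so all feature spaces may be taken finite-dimensional. Let $\phi_t$ be the feature vector of $x_t$ for the sum kernel. In this space $\|f\|\le1$.

Use at most $J$ types with $b_t\in(\beta/2,\beta]$. Apply Lemma 4 repeatedly, starting from $w=0$, with $\lambda=\rho n/2$. Each ridge prediction has conditional loss at least $b_t$, so (2) gives
$$\mathbb E\sum_t(1-h_t)b_t\le\lambda+\mathbb E\sum_t\big((1-\varepsilon)b_t-\rho\big).$$
Therefore $\varepsilon\beta n/4\le\beta\,\mathbb E\sum_th_t\le2\beta\,\Gamma(\rho)$, and $n\le8\Gamma(\rho)/\varepsilon$. $\blacksquare$

Theorem 3(ii) is proved in Appendix C, and Theorem 4 in Appendix D.

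## V. Examples

**Example 1** (both sides of Theorem 2 are attained). For singletons on an infinite domain, $d=1$ and $V(\rho)=1/\rho$. The lower bound is then tight up to a factor $O(J)$.

For the upper bound, let $k=1/(2\varepsilon)$ be an integer and $M=1/\rho$ an even integer, with $\rho\le\varepsilon^3$. Take $k$ disjoint groups of $M$ points. Let $\mathcal F$ consist of the indicators of sets of at most $2k$ points within a single group. Then $d\le2k$. A walk meets its first label $1$ within $1/\rho$ steps on average and makes at most $M$ further steps, so $V(\rho)\le2/\rho$.

Show $M/2$ points of each group with independent Bernoulli$(\rho/\varepsilon)$ labels, leaving a group early once it has $2k$ ones. Let $f$ be the indicator of the ones in an independent, uniformly chosen group. Then (2) holds with equality. By Markov's inequality, each group is completed with probability at least $1/2$. Thus
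$$N(\varepsilon,\rho)\ge\frac1{8\varepsilon\rho}\ge\frac1{24\varepsilon}\Big(\frac d{\varepsilon^2}+V(\rho)\Big).$$

**Example 2** (Theorem 3 is tight). Let $P\ge4$, $g\ge1$ and $\rho\le\varepsilon^2/(Pg)^2$. Take $k=\lceil P/2\rceil$ disjoint groups of $g$ points, and $r=\lfloor\log_2(P/2)\rfloor$ further points.

For each group, use the kernel $\mathbf 1\{x=x'\text{ and }x\text{ is in the group}\}$. For each indicator $h$ of a subset of the further points, use the kernel $h(x)h(x')$. Pad the dictionary with zero kernels. Then $\gamma(s)\le g\log(1+1/s)$. Put $M=kg$.

*Absolute loss.* The class contains $g^{-1/2}$ times a binary class with $d\ge\max\{g,r\}$. That binary class contains the zero function and $M$ singletons, so $V(\rho')\ge M/2$ for $\rho'\le1/(2M)$. Scale the hard processes of Theorem 2, taking $\rho'=\sqrt g\,\rho$. This gives
$$N=\Omega\big((g+\log P)/\varepsilon^2+Pg\big).$$

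*Squared loss.* Put $\alpha=4\varepsilon$. Let $f=0$ with probability $1/2$. Otherwise, let $f$ be $\alpha$ times the indicator of a uniformly chosen group point. Show the $M$ group points in turn, each $\lfloor1/(2\alpha)\rfloor$ times, with independent Bernoulli$(f(x))$ labels. Stop after the first label $1$.

The posterior probability $\theta$ that $f$ is nonzero at the current point lies in $[1/(4M),1/2]$. The left side of (2) is
$$\theta\alpha\big[(1-\varepsilon)(1-\theta\alpha)-(1-\alpha)\big]\ge\theta\alpha\varepsilon\ge\varepsilon^2/M\ge\rho .$$
The process runs to the end when $f=0$, so $N=\Omega(Pg/\varepsilon)$.

## VI. Concluding Remarks

The number of labels needed on an arbitrary stream is determined, up to one logarithm and a constant rescaling of the regret, by a quantity defined under full supervision. This yields the optimal leading term for every Littlestone class and the worst-case rates for multiple kernel learning.

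Three questions remain open. First, our learner is obtained through the minimax theorem, and an efficient version for kernel dictionaries would be useful. Second, for streams fixed in advance, the general bounds are separated by an additional factor $\tilde O(1/\varepsilon)$. Third, against adaptive environments, (1) fixes $f$ outside the expectation, and we do not treat a comparator chosen after the requests are seen.

## Appendix A: Proof of Lemma 1

Three operations preserve hardness and types:

1. truncating $\tau$;
2. keeping only the rounds $t_1<t_2<\cdots$ of one type, with the filtration $\mathcal G'_{j-1}=\mathcal G_{t_j-1}$ (the type of round $t$ is $\mathcal G_{t-1}$-measurable);
3. conditioning on an atom of $\mathcal G_i$ on which $\tau\ge i$, and deleting the first $i$ rounds.

The second operation proves (a). For (c), Markov's inequality gives $\mathbb P(\tau\ge m)\le1/2$, and the third operation lets us iterate this bound.

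For (b), suppose there is no $n$-run of type $k$. Then every process of that type has $\mathbb E\min\{\tau,n\}\le n/2$, and so $\mathbb P(\tau\ge n)\le1/2$. By the third operation, $\mathbb P(\tau\ge jn)\le2^{-j}$ and
$$\mathbb E\tau=\sum_{j\ge0}\mathbb E\min\{(\tau-jn)_+,n\}\le\sum_{j\ge0}2^{-j}\,\frac n2=n .$$
Thus $N_k\le n$. $\blacksquare$

## Appendix B: Proofs of Lemmas 2, 3 and 4

*Lemma 2.* For every outcome, the Donsker–Varadhan inequality gives
$$\int\sum_t\xi_t\,dq\le\mathrm{KL}(q\|p)+\log\int e^{\sum_t\xi_t}dp .$$
The last term has nonpositive expectation, by Jensen's inequality and optional stopping. The final claim follows from $1+\pi(e^u-1)\le e^{2\pi u}$ for $u\in[0,1]$. $\blacksquare$

*Lemma 3.* Each step of a walk lowers the Littlestone dimension of the consistent subclass with probability at least $\rho$. Hence $V(\rho)\le d/\rho<\infty$.

Maintain the subclass consistent with the data, and let $v$ be its value of $V(\rho)$. If only one label is possible at $x$, predict it. If the subclass is empty, predict $0$.

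Otherwise, let $v_y\ge v_{1-y}$ be the values after the two possible labels. Joining trees at $x$ shows that
$$(1-\rho)(v-v_y)+\rho(v-v_{1-y})\ge1 .$$
If $v-v_y\ge1/2$, abstain. The value then drops by at least $1/2$ for either label. If not, predict $y$, and a mistake lowers the value by at least $1/(2\rho)$. The value never increases and stays nonnegative, which proves the first claim.

For the second claim, run the predictor for $2\rho$ along a walk with branch probabilities at least $\rho$. It abstains at most $2V(2\rho)$ times. Every other step is a mistake with probability at least $\rho$, so there are at most $4V(2\rho)$ such steps in expectation. $\blacksquare$

*Lemma 4.* We have $1-h_t=\det A_{t-1}/\det A_t$ and $h_t\le-\log(1-h_t)$. The identity follows by expanding the square. $\blacksquare$

## Appendix C: Proof of Theorem 3(ii)

We first split the advantage of $f$ in one round into two parts, dropping the index $t$. Let $c$ be the smallest conditional median of $y$. Put $\eta=y-c$ and $z=f(x)-c$, so that $b=\mathbb E_t|\eta|\in[\rho,1]$. Let $s=\operatorname{sign}\eta$, with its value at $\eta=0$ chosen in $[-1,1]$ so that $\mathbb E_ts=0$. Set
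$$\Lambda=640J,\qquad B=\Lambda b,\qquad B'=B/\varepsilon,\qquad m=\mathbf 1\{|\eta|>B\}.$$
Then $\pi=\mathbb E_tm\le1/\Lambda$. Let $\bar z$ be $z$ clipped to $[-B,B]$, and define
$$\chi(z)=\min\{(|z|-B)_+,\,B'-B\},\qquad\psi(z)=s\bar z+\chi(z)\big(2m-\tfrac12\big).$$
We have $|\eta|-|\eta-\bar z|\le s\bar z$ and $|\eta-\bar z|-|\eta-z|\le(|z|-B)_+(2m-1)$. Adding these gives
$$|\eta|-|\eta-z|\le\psi(z)+2m(|z|-B')_+-\tfrac12(|z|-B)_+ .$$
By (2), the left side has conditional mean at least $\varepsilon b+\rho$. Put $W=\varepsilon b+\rho+\mathbb E_t(|z|-B)_+$. Every round then satisfies at least one of
$$\text{(A)}\ \ \mathbb E_t\psi(z)\ge\frac{\varepsilon b+\rho}2,\qquad\qquad\text{(B)}\ \ \mathbb E_t\big[m(|z|-B')_+\big]\ge\frac W4 .$$

### Rounds satisfying (A)

Use at most $J$ types with $b\in(\beta/2,\beta]$, and put $\nu=\varepsilon/(8\Lambda^2\beta)$. For any fixed real $z$, we have $4\nu\chi(z)\le1$ and $2\pi\le1/4$. By Cauchy–Schwarz, Hoeffding's lemma and the last claim of Lemma 2,
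$$\mathbb E_te^{\nu\psi(z)}\le\big(\mathbb E_te^{2\nu s\bar z}\big)^{1/2}\big(\mathbb E_te^{4\nu\chi(z)(m-1/4)}\big)^{1/2}\le e^{\nu^2B^2}\le e^{\nu\varepsilon\beta/8}.$$
So Lemma 2 applies to $\xi_t(g)=\nu\big(\psi_t(g(x_t)-c_t)-\varepsilon\beta/8\big)$.

We use Gaussian descriptions, as in [21]. Put $G=\max\{1,36\gamma(\rho^2)\}$ and $\lambda=\rho^2n/36$. Under $p$, choose a kernel uniformly and draw $g\sim\mathcal N(0,I/G)$ in its feature space. Under $q$, choose a kernel whose unit ball contains $f$ and draw $g\sim\mathcal N(f,(\lambda/G)A_\tau^{-1})$, where $A_\tau$ is formed from that kernel.

Since $\log\det(A_\tau/\lambda)\le G$,
$$\mathrm{KL}(q\|p)\le\log P+G,\qquad\int\sum_t(g(x_t)-f(x_t))^2\,dq=\frac\lambda G\operatorname{tr}(I-\lambda A_\tau^{-1})\le\lambda .$$
The function $\psi$ is $\frac32$-Lipschitz. Replacing $f$ by $g$ therefore changes $\sum_t\psi_t$ by at most $\frac32\sqrt{n\lambda}=\rho n/4$ on average. By (A) and Lemma 2,
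$$\nu\Big[\Big(\frac{\varepsilon\beta}8+\frac\rho2\Big)\frac n2-\frac{\rho n}4\Big]\le G+\log P .$$
Hence $n\le128\Lambda^2(G+\log P)/\varepsilon^2$. Summing over the types gives the first term of the theorem.

### Rounds satisfying (B)

Write the expectation in (B) as $\int_{B'}^2\mathbb P_t(|z|>a,\,m=1)\,da$ and split the integral dyadically. Some power of two $\alpha\in(B'/2,1]$ satisfies
$$\mathbb P_t(|z|>\alpha,\,m=1)\ge W/(4J\alpha).$$
Use at most $J^2$ types, each fixing $\alpha$ and a power of two $\theta$ with $W/\alpha\in(\theta/2,\theta]$.

We have $\alpha\ge4B\ge\rho$, $\theta\alpha\ge\rho$ and $B^2=\varepsilon B'\Lambda b\le2\Lambda\alpha W$. For any $K\ge\Lambda$, it follows that
$$\mathbb P_t(|z|>\alpha,\,m=1)\ge\frac\theta{8J},\qquad\mathbb P_t(|z|>\alpha/2)\le4\theta,\qquad\mathbb P_t(|z|>K\alpha)\le\frac{2\theta}K, \tag{4}$$
$$\mathbb E_t\min\{z^2,K^2\alpha^2\}\le2B^2+2K\alpha W\le6K\theta\alpha^2. \tag{5}$$

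We now show that the large values of $z_t$ have a short description. Use the features of the sum kernel, with $\lambda=\rho^2n\le\theta\alpha^2n$. Put $\bar\Gamma=1+\Gamma(\rho^2)$ and $h=4\bar\Gamma/n$. Call round $t$ *light* if $h_t\le h$. This event is $\mathcal G_{t-1}$-measurable, and by Lemma 4 at most $n/4$ rounds are not light.

A description gives, for each round, an optional first value and an optional second value from the grid $(\rho/4)\mathbb Z\cap[-2,2]$. Starting from $w=0$, it is decoded as follows.

1. Apply the update of Lemma 4. Its target is the first value if one is present, and $c_t$ otherwise.
2. If a second value $v$ is present and $h_t>0$, add $(v-w^{\mathsf T}\phi_t)A_t^{-1}\phi_t/h_t$ to $w$.
3. Set $u_t=1$ if the round is light and $|w^{\mathsf T}\phi_t-c_t|>3\alpha/4$. Otherwise set $u_t=0$.

For a fixed description, $u_t$ is $\mathcal G_{t-1}$-measurable.

The description $\sigma^\ast$ of $f$ has a first value when $|z_t|>K\alpha$. It has a second value when the round is light and $|w^{\mathsf T}\phi_t-f(x_t)|>\alpha/4$ after step 1. Each value is the grid point nearest to $f(x_t)$, which is within $\alpha/8$ of it. On light rounds, therefore,
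$$\mathbf 1\{|z_t|>\alpha\}\le u_t\le\mathbf 1\{|z_t|>\alpha/2\}. \tag{6}$$

Consider the potential $\|w-f\|^2_{A_t}$, which starts at no more than $\lambda$. By Lemma 4, step 1 raises it by at most $\min\{z_t^2,K^2\alpha^2\}$. Step 2, when used, changes it by
$$\frac{(v-f(x_t))^2-(w^{\mathsf T}\phi_t-f(x_t))^2}{h_t}\le-\frac{\alpha^2}{32h}.$$
By (5), the expected number of second values is at most $224hK\theta n=896K\bar\Gamma\theta$. By (4), the expected number of first values is at most $2\theta n/K$.

Under $p$, let each round independently carry a nonempty entry with probability $\rho/\Lambda$, chosen uniformly from the $O(\rho^{-2})$ possibilities. Since $\rho\le\theta$, there is an absolute constant $C$ such that
$$\mathbb E[-\log p(\sigma^\ast)]\le\frac{2\theta n}\Lambda+CJ\Big(\frac{2\theta n}K+896K\bar\Gamma\theta\Big).$$

The expected number of light rounds is at least $n/4$. Combining (4), (6) and Lemma 2,
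$$\frac{\theta n}{32J}\le\mathbb E\sum_tu_tm_t\le\frac{10\,\theta n}\Lambda+CJ\Big(\frac{2\theta n}K+896K\bar\Gamma\theta\Big).$$
The first term on the right equals $\theta n/(64J)$. Taking $K=\max\{\Lambda,256CJ^2\}$ gives $n=O(J^4\bar\Gamma)$. Summing over the types gives the second term of the theorem. $\blacksquare$

## Appendix D: Proof of Theorem 4

Use at most $J$ types with $b_t\in(\beta/2,\beta]$, so that $\beta\ge\rho$. Put $\mu_t=\mathbb E_ty_t$ and $\eta_t=y_t-\mu_t$. Let $f_t\in\mathcal F$ minimize $\sum_{j\le t}(f_t(x_j)-\mu_j)^2$. It is $\mathcal G_{t-1}$-measurable. For $g\in\mathcal F$, define
$$u_t(g)=g(x_t)-f_t(x_t),\qquad M_g=\sum_tu_t(g)\eta_t,\qquad Z_g=\sum_t(g(x_t)-\mu_t)^2 .$$
The sum $\sum_t(f_t(x_t)-\mu_t)\eta_t$ has mean zero, so (2) gives
$$\mathbb E[2M_f-Z_f]\ge\varepsilon\beta n/4+\rho n/2. \tag{7}$$

Let $D_t$ be the $t$th summand in the definition of $\mathcal E(\rho)$, and put $S=\rho+\sum_tD_t(\eta_t^2+b_t)$. Then $\mathbb ES\le\beta(1+2\mathcal E(\rho))$. The choice of $f_t$ gives $u_t(g)^2\le D_t(\rho n+4Z_g)$. Hence
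$$\sum_tu_t(g)^2(\eta_t^2+b_t)\le U_g:=(\rho n+4Z_g)S .$$
Since $\mathcal E(\rho)\le4/\rho$, we have $\rho^2n\le U_g\le357n/\rho$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies $\mathbb E\exp(\nu M_g-\nu^2U_g/2)\le1$ for fixed $g$ and $\nu>0$. Take a union bound over $g$ and over $O(J)$ dyadic values of $\nu$. For some $L=O(\log(|\mathcal F|/\rho))$, with probability at least $1-\rho/32$, every $g$ satisfies
$$2M_g\le4\sqrt{LU_g}\le Z_g+\rho n/4+16LS .$$
Since $2M_f\le8n$ always, we get $\mathbb E[2M_f-Z_f]\le\rho n/2+16L\,\mathbb ES$. Comparing with (7) gives $n\le64L(1+2\mathcal E(\rho))/\varepsilon$. $\blacksquare$

## References

[1] S. Hong and J. Chae, "Active learning with multiple kernels," arXiv:2005.03188, 2020.

[2] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *JMLR*, 2019.

[3] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

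[4] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni, "Worst-case analysis of selective sampling for linear classification," *JMLR*, 2006.

[5] R. M. Castro, F. Hellström, and T. van Erven, "Adaptive selective sampling for online prediction with experts," *NeurIPS*, 2023.

[6] O. Dekel, C. Gentile, and K. Sridharan, "Selective sampling and active learning from single and multiple teachers," *JMLR*, 2012.

[7] A. Sekhari, K. Sridharan, W. Sun, and R. Wu, "Selective sampling and imitation learning via online regression," *NeurIPS*, 2023.

[8] S. Hanneke, "Agnostic active learning is always better than passive learning," *NeurIPS*, 2025.

[9] X. Chen and E. Price, "Active regression via linear-sample sparsification," *COLT*, 2019.

[10] C. Chen, Y. Li, and Y. Sun, "Online active regression," *ICML*, 2022.

[11] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

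[12] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," *COLT*, 2019.

[13] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," *STOC*, 2021.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[15] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, "Optimal prediction using expert advice and randomized Littlestone dimension," *COLT*, 2023.

[16] C. Zhang and K. Chaudhuri, "The extended Littlestone's dimension for learning with mistakes and abstentions," *COLT*, 2016.

[17] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[18] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

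[19] A. Agarwal, Y. Jin, and T. Zhang, "VOQL: Towards optimal regret in model-free RL with nonlinear function approximation," *COLT*, 2023.

[20] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, 2001.

[21] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," *NeurIPS*, 2004.

[22] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby, "Selective sampling using the query by committee algorithm," *Machine Learning*, 1997.
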